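# Which Targets Admit a Contractive Anchor? Sharp Limits for Anchored Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchored Langevin dynamics samples a density $\pi=e^{-U}$ on $\mathbb R^d$ using the gradient of a freely chosen reference potential, the anchor. Its 2-Wasserstein guarantee requires an anchor that makes the diffusion a contraction. We determine how far this freedom reaches. If some anchor makes the diffusion non-expansive in the $p$-Wasserstein distance, then all but $O(\log d/d)$ of the mass of $\pi$ has density $G^{-(d+p)}$ with $G$ convex. Under the assumption used in the original analysis, $\pi$ is everywhere within a factor $e^{8/d}$ of such a density. We construct examples showing that both orders are sharp. Conversely, every density $H^{-(d+\nu)}$ with $H$ convex and $\nu>p$ has a smooth anchor giving exponential contraction, even if $H$ is neither differentiable nor strictly convex. In high dimensions, the targets with a contractive anchor are therefore Borell's convex measures, up to a vanishing error.

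## 1. Introduction

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. To sample from $\pi$ when it is non-smooth or heavy-tailed, Gürbüzbalaban, Nguyen, Zhang and Zhu (2025), hereafter GNZZ, introduced the *anchored Langevin SDE*

$$
dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dW_t,\qquad \sigma=e^{(U-U_0)/2},\qquad b=-\sigma^2\nabla U_0, \tag{1}
$$

and its Euler–Maruyama discretization

$$
x_{k+1}=x_k+\eta\, b(x_k)+\sqrt{2\eta}\,\sigma(x_k)\,\xi_{k+1}, \tag{2}
$$

where the $\xi_k$ are independent standard Gaussian vectors. The user chooses the anchor $U_0$. The choice $U_0=U$ gives the overdamped Langevin SDE.

GNZZ bound the 2-Wasserstein error of (2) under conditions on $b$ and $\sigma$ that make (1) a contraction. These conditions concern the pair $(U,U_0)$, so they do not reveal which targets are covered. The overdamped Langevin SDE is non-expansive exactly when $\pi$ is log-concave (von Renesse and Sturm, 2005). An anchor supplies a whole free function, and one might hope to use it to make a multimodal target contractive.

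We show that a scalar clock $\sigma^2$ can compensate for heavy tails, but that its ability to compensate for multimodality vanishes with the dimension. Our contributions are as follows.

First, if any anchor makes (1) non-expansive in $\mathcal W_p$, then $\pi$ is a convex measure in the sense of Borell, apart from a fraction $O(\log d/d)$ of its mass (Theorem 5). We construct exponentially contractive examples for which a fraction $(1-o(1))\log d/d$ must be discarded (Theorem 6).

Second, under the assumption of GNZZ the conclusion holds pointwise, with error $8/d$ in the potential (Theorem 9). In particular, no energy barrier can exceed $8/d$. This order is also attained.

Third, we prove a converse. Every positive convex density with tail parameter $\nu>p$ has a smooth, exponentially contractive anchor (Theorem 12). This extends the guarantee for (2) to a class of targets that are both non-smooth and heavy-tailed, down to the finite-variance threshold (Corollary 13).

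Fourth, in dimension $d\ge2$, no anchor satisfies the assumption of GNZZ for an $\ell_1$, SCAD or MCP penalty (Proposition 11).

## 2. Related Work

The closest results are sufficient conditions. He, Farghly, Balasubramanian and Erdogdu (2024, Theorem 2) analyze (2) for $\pi\propto V^{-\beta}$ and $\sigma^2=V$, where $V$ is smooth and strongly convex and $\beta$ is large enough. GNZZ (Theorem 14) allow general anchors. For a Student-$t$ target with $\nu$ degrees of freedom and condition number $\kappa$, both results require $d+\nu>2+d\kappa$. Reflected, non-reversible and underdamped variants of (1) are studied by Tu et al. (2026), Ali et al. (2026) and Feng et al. (2026). We know of no earlier description of the targets for which some contractive anchor exists.

The link between Wasserstein contraction and dissipativity is classical; see Cattiaux and Guillin (2014), Alfonsi et al. (2018) and Gorham et al. (2019). Han and Sturm (2019) study curvature under time change in the intrinsic metric, whereas our metric stays Euclidean. Bobkov and Ledoux (2009) prove weighted Poincaré inequalities for convex measures.

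Contraction with a prefactor larger than one, or in a modified metric, can hold for multimodal targets (Eberle, 2016; Monmarché, 2026). Our obstructions concern prefactor one, as used by GNZZ and He et al. They are not lower bounds on mixing times.

### Notations

- $U$ is locally Lipschitz. An *anchor* is a function $U_0\in C^1$ with locally Lipschitz gradient. Adding a constant to $U_0$ multiplies $b$ and $\sigma^2$ by a common factor.
- $P_t$ is the semigroup of (1), and $\mathcal L=\sigma^2\Delta+b\cdot\nabla$ is its generator. $\mathcal W_p$ is the Euclidean $p$-Wasserstein distance. We assume $p\ge1$ and $d+p>2$.
- For $\nu>0$, $\mathcal B_\nu$ is the set of probability densities $G^{-(d+\nu)}$ with $G:\mathbb R^d\to(0,\infty)$ convex. These are the $(-1/\nu)$-concave measures of Borell (1975) with full support. The class contains all positive log-concave densities and all Student-$t$ densities with $\nu$ degrees of freedom.
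- For a function on $\mathbb R^d$, a prime denotes the derivative in a fixed unit direction $v$.

## 3. Contraction of the Anchored Langevin SDE

**Definition 1.** Let $\lambda\ge0$. An anchor is *$(p,\lambda)$-contractive* if (1) does not explode and

$$
\mathcal W_p\big(P_t(x,\cdot),P_t(y,\cdot)\big)\le e^{-\lambda t}\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d,\ t\ge0 .
$$

Throughout this section, set

$$
N=d+p,\qquad n=N-2,\qquad \phi=e^{U_0/n},\qquad h=U-N\log\phi ,
$$

so that $\pi=\phi^{-N}e^{-h}$ and $\sigma=\phi e^{h/2}$.

**Proposition 2.** *The following are equivalent.*

*(a) The anchor is $(p,\lambda)$-contractive.*

*(b) $\langle b(x)-b(y),x-y\rangle+n(\sigma(x)-\sigma(y))^2\le-\lambda\|x-y\|^2$ for all $x,y$.*

*(c) At almost every point and in every direction,*

$$
\frac{\phi''}{\phi}\ \ge\ \frac{(h')^2}{4}+\frac{\lambda}{n\sigma^2}. \tag{3}
$$

*In this case, (3) also holds almost everywhere on each line.*

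The equivalence of (a) and (b) is of the classical type mentioned in Section 2. Condition (c) says that $\phi$ is convex, and that the discrepancy $h$ is 2-Lipschitz in the metric $\nabla^2\phi/\phi$. This metric can have arbitrarily large diameter, so $h$ need not be small. We therefore compare $\pi$ with a different convex function,

$$
G(y)=\sup_{x}\,e^{U(x)/(n+2)}\Lambda(x,y),\qquad \Lambda(x,y)=1+\frac{\langle\nabla U_0(x),y-x\rangle}{n}. \tag{4}
$$

Taking $x=y$ gives $G^{-N}\le\pi$. The next two lemmas control the loss. Let

$$
R(x,y)=1-\Lambda(x,y)\Lambda(y,x),
$$

and let $\gamma\in(0,1)$ solve $\gamma+1/\gamma=N$. Then $1/N\le\gamma\le1/(N-1)$.

**Lemma 3.** *Suppose that the anchor is $(p,0)$-contractive and $\Lambda(x,y)>0$. Then $R(x,y)\ge0$ and*

$$
U(y)\ \ge\ U(x)+N\log\Lambda(x,y)-\gamma-\gamma\log\big(1+\gamma^{-2}R(x,y)\big).
$$

**Lemma 4.** *Suppose that the anchor is $(p,0)$-contractive and $N\ge4$. There is a continuous function $D\ge1$ with $\int\sqrt D\,d\pi\le9$ such that $R(x,y)\le(d+1)D(y)$ whenever $\Lambda(x,y)>0$.*

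We can now state the main result. It involves no growth or smoothness constants.

**Theorem 5.** *Let $N=d+p\ge4$. If $\pi$ has a $(p,0)$-contractive anchor, then there is $\mu\in\mathcal B_p$ such that*

$$
\pi\ \ge\ (8N)^{-3/(N-1)}\mu\ \ge\ (1-\varepsilon_N)\,\mu,\qquad \varepsilon_N:=\frac{3\log(8N)}{N-1}.
$$

The logarithm cannot be removed. This remains true if the contraction is exponential and $\mu$ is only required to be quasi-concave, that is, to have convex superlevel sets.

**Theorem 6.** *For all $d\ge2$ and $p\ge1$, there is a target $\pi$ with the following properties.*

*(i) It has a $(p,\lambda)$-contractive anchor with $\lambda>0$ and globally Lipschitz $b,\sigma$.*

*(ii) Every quasi-concave function $g$ with $0\le g\le\pi$ satisfies $\int g\le(3/d)^{1/(d+p)}+e^{-d/8}$.*

For fixed $p$, the worst-case mass that must be discarded therefore lies between

$$
(1-o(1))\frac{\log d}{d}\qquad\text{and}\qquad(3+o(1))\frac{\log d}{d}.
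$$

Theorem 5 yields a test that involves only the target.

**Corollary 7.** *Under the assumptions of Theorem 5, all non-empty Borel sets $A,B$ and all $t\in(0,1)$ satisfy*

$$
\pi\big(tA+(1-t)B\big)\ge\min\{\pi(A),\pi(B)\}-\varepsilon_N .
$$

**Example 1.** Let $\pi=\frac12\mathcal N(2e_1,I_d)+\frac12\mathcal N(-2e_1,I_d)$. Take $A=\{|x_1-2|\le1/2\}$ and $B=-A$. Then $\pi(A)=\pi(B)>0.19$, while $\pi((A+B)/2)<0.07$. We have $\varepsilon_N<0.12$ for $N\ge200$. Hence, for $d\ge200$, no anchor makes (1) non-expansive in any $\mathcal W_p$.

## 4. Anchored Langevin Dynamics

The obstruction also applies to the algorithm (2). The squared $\mathcal W_2$ distance between its one-step laws from $x$ and $y$ is

$$
\|x-y+\eta(b(x)-b(y))\|^2+2\eta d\,(\sigma(x)-\sigma(y))^2 .
$$

If (2) is non-expansive for even one stepsize, then Proposition 2(b) holds with $p=2$ and $\lambda=0$.

The guarantee of GNZZ uses the following stronger hypothesis, which is their Assumption 12.

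**Assumption 8.** There are $L>0$ and $0<\alpha<m$ such that, for all $x,y$,

$$
\langle b(x)-b(y),x-y\rangle\le-m\|x-y\|^2,\qquad \|b(x)-b(y)\|\le L\|x-y\|, \tag{5}
$$

$$
\sqrt d\,|\sigma(x)-\sigma(y)|\le\sqrt\alpha\,\|x-y\|. \tag{6}
$$

Under this hypothesis the approximation is uniform and the logarithm disappears.

**Theorem 9.** *Suppose that some anchor satisfies Assumption 8, and put $n=dm/\alpha>d$. There is a convex $G:\mathbb R^d\to(0,\infty)$ such that*

$$
G^{-(n+2)}\le\pi\le e^{8/n}G^{-(n+2)}\qquad\text{on }\mathbb R^d .
$$

*In particular, $\pi$ is within a factor $e^{8/d}$ of an element of $\mathcal B_2$, and*

$$
U(z)\le\max\{U(x),U(y)\}+\frac{8\alpha}{md}\qquad\text{for every }z\text{ on the segment }[x,y]. \tag{7}
$$

The mixture in Example 1 has $U(0)-U(\pm2e_1)>2-\log2$. It thus violates Assumption 8, for every anchor, as soon as $d\ge7$.

**Example 2 (Sharpness).** Fix $n>d$. Take $b(x)=-nx$ and $\sigma(x)=s(\|x\|)$, where $s(r)=\max\{1-r,\,n/(n+2)\}$. Up to a common additive constant, these coefficients arise from

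$$
U_0(x)=\int_0^{\|x\|}\frac{nr}{s(r)^2}\,dr,\qquad U=U_0+2\log\sigma .
$$

Assumption 8 holds with $m=L=n$ and $\alpha=d$. For $\|x\|=2/(n+2)$, the inequality $\log(1+u)\ge2u/(2+u)$ gives

$$
U(0)-U(\pm x)=(n+2)\log(1+2/n)-2\ \ge\ \frac2{n+1}.
$$

Thus $8/n$ in Theorem 9 cannot be replaced by anything smaller than $2/(n+1)$.

**Remark 10.** The restriction comes from using one clock for all coordinates. Take $d$ independent copies of the one-dimensional version of Example 2, with $n=2$. The product diffusion contracts $\mathcal W_2$ at rate one, although its invariant density has $2^d$ modes.

## 5. Non-Smooth and Heavy-Tailed Sampling

We first record a separate obstruction, which affects even strongly log-concave targets.

**Proposition 11.** *Let $d\ge2$ and $U(x)=f(x)+\sum_i g(x_i)$. Suppose that $f\in C^1$, that $g$ is continuous and $C^1$ away from $0$, and that $g'(0+)$ and $g'(0-)$ are finite and different. Then no anchor satisfies (5).*

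This covers the $\ell_1$, SCAD and MCP penalties. The verification of Assumption 8 for $\ell_1$ penalties in GNZZ (Section 4.1 and Remark 21) therefore cannot hold for $d\ge2$. Feng et al. (2026) note that the drift is not globally Lipschitz in their setting. Proposition 11 shows that changing the anchor cannot restore (5).

Contraction itself is available for every convex measure with sufficiently large tail parameter. If $\pi=H^{-(d+\nu)}\in\mathcal B_\nu$, the sublevel sets of $H$ have finite volume. By convexity, $H(x)\ge c(1+\|x\|)$ for some $c>0$.

**Theorem 12.** *Let $\nu>p$ and $\pi=H^{-(d+\nu)}\in\mathcal B_\nu$, with $c$ as above. There is a $(p,\lambda)$-contractive anchor $U_0\in C^\infty$ with*

$$
\tfrac12H^2\le\sigma^2\le2H^2,\qquad \lambda=\frac{(\nu-p)\,c^2}{128\,(d+\nu)^2}.
$$

*If $H$ is globally Lipschitz, the anchor can be chosen so that $b$ and $\sigma$ are globally Lipschitz.*

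In particular, every positive log-concave density has such an anchor for every $p$. This includes Laplace densities and log-concave $\ell_1$-penalized posteriors.

The union $\bigcup_{\nu>p}\mathcal B_\nu$ is dense in $\mathcal B_p$ in total variation: normalize $G^{-(d+\nu)}$ and let $\nu\downarrow p$. Theorems 5 and 12 therefore give the following characterization.

> For $d+p\ge4$, the set of targets with an exponentially $\mathcal W_p$-contractive anchor is within Hausdorff distance $\varepsilon_{d+p}$ of $\mathcal B_p$ in total variation.

The usual mean-square analysis (Li et al., 2019, 2022) then gives a guarantee for the algorithm.

**Corollary 13.** *Let $\pi=H^{-(d+\nu)}$, where $H$ is convex and Lipschitz and $\nu>2$. Use the anchor of Theorem 12 with $p=2$. There are $\eta_0,C>0$, depending on the target and the anchor, such that for $\eta\le\eta_0$ and all $k$,*

$$
\mathcal W_2(\mathrm{Law}(x_k),\pi)\le e^{-\lambda k\eta/2}\,\mathcal W_2(\mathrm{Law}(x_0),\pi)+C\sqrt\eta .
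$$

The threshold $\nu>2$ is optimal. For $\nu\le2$ these targets have infinite variance, whereas iterates with Lipschitz coefficients and a deterministic start have finite variance. We do not claim that the general anchor is cheap to evaluate.

**Example 3.** Corollary 13 covers $\pi\propto(1+\|x\|_1)^{-(d+\nu)}$ and every Student-$t$ target with $\nu>2$, whatever its condition number. In the Student-$t$ case the anchor of GNZZ already works. It has $\sigma^2=1+x^\top Ax$ and $b=-(d+\nu-2)Ax$ with $A\succ0$. Since $(\sigma(x)-\sigma(y))^2\le(x-y)^\top A(x-y)$, Proposition 2(b) holds with $p=2$ and $\lambda=(\nu-2)\lambda_{\min}(A)$.

## 6. Conclusion

Anchoring enlarges the class of contractive targets from log-concave measures to Borell's convex measures. In high dimensions it goes almost no further. The excess has exact order $\log d/d$ in mass under non-expansion, and exact order $1/d$ in the potential under the assumption of GNZZ. We have not determined the optimal constants, or whether the logarithm is needed for approximation in total variation. Guarantees for substantially multimodal targets must use a weaker notion of contraction or different dynamics, such as the coordinatewise clocks of Remark 10.

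## Appendix A. Technical Background

- **Convex measures** (Borell, 1975). If $\mu\in\mathcal B_\nu$, then $\mu(tA+(1-t)B)\ge\min\{\mu(A),\mu(B)\}$ for non-empty Borel sets $A,B$ and $t\in(0,1)$.
- **Centroids** (see Schneider, 2014). If $K\subset\mathbb R^d$ is a convex body with centroid $x_0$, then $-(K-x_0)\subset d(K-x_0)$. Hence an affine function $f\ge0$ on $K$ satisfies $\max_Kf\le(d+1)f(x_0)$.
- **Spherical caps** (Ball, 1997, Lemma 2.2). The set $\{\theta\in S^{d-1}:\theta_1\ge1/2\}$ has normalized measure at most $e^{-d/8}$.
- **Invariance.** For $f\in C_c^\infty$, we have $\int\mathcal Lf\,d\pi=\int\operatorname{div}(e^{-U_0}\nabla f)=0$. If $b,\sigma$ are Lipschitz, the martingale problem is well posed, and Echeverría's theorem shows that $\pi$ is invariant (Ethier and Kurtz, 1986, Theorem 4.9.17).
- **Mean and mode.** If $Y$ has a log-concave density on $\mathbb R^d$ with mode $0$, then

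$$
(\mathbb E\langle v,Y\rangle)^2\le d(d+2)\operatorname{Var}\langle v,Y\rangle. \tag{8}
$$

To see (8), note that the density is non-increasing along rays. So $Y$ has the law of $T^{1/d}Z$, with $T$ uniform on $[0,1]$ and independent of $Z$ (Olshen and Savage, 1970). Jensen's inequality for $Z$ gives $(\mathbb E\langle v,Y\rangle)^2\le\frac{d(d+2)}{(d+1)^2}\mathbb E\langle v,Y\rangle^2$, which is (8). The case $d=1$ is due to Johnson and Rogers (1951).

## Appendix B. Technical Proofs

### Proof of Proposition 2

*(b) ⇔ (c).* We have $\langle v,b\rangle=-n\sigma^2\phi'/\phi$ and $\sigma'/\sigma=\phi'/\phi+h'/2$. Differentiation gives

$$
-\langle v,b'\rangle-n(\sigma')^2=n\sigma^2\Big(\frac{\phi''}{\phi}-\frac{(h')^2}{4}\Big). \tag{9}
$$

Letting $y\to x$ in (b) shows that the left side is at least $\lambda$ wherever the derivatives along $v$ exist. This proves (c) and the assertion about lines.

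Conversely, for almost every pair $(x,y)$, (c) holds almost everywhere on $[x,y]$. Integrating (9) along the segment and applying the Cauchy–Schwarz inequality gives (b) for these pairs. Continuity gives it for all pairs.

*(b) ⇒ (a).* Taking $y=0$ in (b) gives

$$
\|x\|^2\,\mathcal L\log\|x\|\le\langle x,b(0)\rangle-n(\sigma(x)-\sigma(0))^2+(d-2)\sigma(x)^2 .
$$

Since $n>d-2$, the function $\mathcal L\log\|x\|$ is bounded above on $\{\|x\|\ge1\}$. This excludes explosion.

Drive two solutions $X,Y$ by the same Brownian motion. By Itô's formula and (b), $e^{p\lambda t}\|X_t-Y_t\|^p$ is a non-negative local supermartingale until the solutions meet. They coincide afterwards. Fatou's lemma gives (a).

*(a) ⇒ (b).* Fix $z=x-y\ne0$. Let $c(\cdot)=\|\cdot\|^p$, $A=\nabla^2c(z)\succeq0$ and $r=\sigma(y)/\sigma(x)$. For $\epsilon>0$, define

$$
\begin{aligned}
f(x+u)&=c(z)+\langle\nabla c(z),u\rangle+\tfrac12(1-r)\,u^\top Au-\epsilon\|u\|^2,\\
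g(y+w)&=-\langle\nabla c(z),w\rangle+\tfrac12(1-r^{-1})\,w^\top Aw-\epsilon\|w\|^2 .
\end{aligned}
$$

Taylor's formula and $2u^\top Aw\le r\,u^\top Au+r^{-1}w^\top Aw$ show that $f(\tilde x)+g(\tilde y)\le c(\tilde x-\tilde y)$ on small balls around $x$ and $y$.

Let $K$ bound $|f|$ and $|g|$ on these balls. Replace $f$ by $\chi f-(1-\chi)K$, where $\chi$ is a smooth cutoff supported in its ball and equal to one near $x$. Do the same for $g$. The inequality now holds for all $\tilde x,\tilde y$. By (a),

$$
P_tf(x)+P_tg(y)\le e^{-p\lambda t}c(z),
$$

with equality at $t=0$. Differentiate at $t=0$ and let $\epsilon\to0$ to obtain

$$
\langle\nabla c(z),b(x)-b(y)\rangle+\operatorname{Tr}(A)\,(\sigma(x)-\sigma(y))^2\le-p\lambda c(z).
$$

Since $\operatorname{Tr}A=pn\|z\|^{p-2}$, this is (b). $\square$

### Proof of Lemma 3

Restrict $\phi$ and $h$ to the segment $x+t(y-x)$, $t\in[0,1]$, and let primes denote $t$-derivatives. Rescale $\phi$ so that $\phi(0)=1$. By (3), $(h')^2\le4\phi''/\phi$. The tangent $\ell(t)=1+t\phi'(0)$ is positive on $[0,1]$, because $\ell(1)=\Lambda(x,y)>0$.

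We flatten this tangent by a projective change of variable. Set

$$
\tau=t/\ell(t)\in[0,T],\qquad T=1/\ell(1),\qquad \psi=\phi/\ell .
$$

Write dots for $d/d\tau=\ell^2\,d/dt$. Then

$$
\dot\psi=\phi'\ell-\phi\ell',\qquad \ddot\psi=\ell^3\phi'',\qquad \dot h=\ell^2h' .
$$

Consequently $q=\dot\psi/\psi$ satisfies $q(0)=0$, $q\ge0$ and $\dot h^2\le4(\dot q+q^2)$. Since $\Lambda(y,x)=1-\phi'(1)/\phi(1)$, we also have

$$
Tq(T)=\ell(1)\phi'(1)/\phi(1)-\ell(1)+1=R(x,y).
$$

In particular, $R(x,y)\ge0$. For $a>0$, the arithmetic–geometric mean inequality gives

$$
|\dot h|\le\gamma\,\frac{\dot q+q^2}{q+a}+\frac{q+a}{\gamma}\le\frac{\gamma\dot q}{q+a}+Nq+\frac a\gamma .
$$

Choose $a=\gamma^2/T$ and integrate:

$$
|h(y)-h(x)|\le\gamma\log(1+\gamma^{-2}R(x,y))+N\log\psi(T)+\gamma .
$$

Finally, $U(y)-U(x)=N\log\Lambda(x,y)+N\log\psi(T)+h(y)-h(x)$. $\square$

### Proof of Lemma 4

*Step 1: the sublevel sets of $\phi$ are bounded.* Otherwise the convex function $\phi$ is non-increasing on every line in some direction $v$. Fix $y$, and put $x=y+tv$ with $t>0$ and $u=-\phi'(y)/\phi(y)\ge0$. Then $\Lambda(x,y)\ge1$ and $\Lambda(y,x)=1-ut$, so $R(x,y)\le\Lambda(x,y)ut$. Lemma 3 and $\gamma\le N$ give

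$$
U(y+tv)\le U(y)+\gamma+\gamma\log(1+\gamma^{-2}ut).
$$

As $\gamma<1$, the integral of $e^{-U}$ over each of these lines is infinite. This contradicts Fubini's theorem.

*Step 2: the bound on $R$.* Adding a constant to $U_0$, assume $\min\phi=\phi(x_*)=1$. Let $x_0$ be the centroid of $K=\{\phi\le2\}$. Let $\ell_y=\phi(y)\Lambda(y,\cdot)\le\phi$ be the tangent affine function at $y$, and define

$$
D(y)=3-\ell_y(x_0)\ge1 .
$$

For any $x$, the point $z=x_*+(x-x_*)/\phi(x)$ lies in $K$ by convexity. Since $\ell_y(x_*)\le1$, we have $\ell_y(z)\le1+\ell_y(x)/\phi(x)$. The centroid inequality, applied to $2-\ell_y$, gives

$$
1-\frac{\ell_y(x)}{\phi(x)}\le2-\ell_y(z)\le(d+1)D(y).
$$

If $\Lambda(x,y)>0$, then $\ell_x(y)/\phi(y)\in(0,1]$. Hence

$$
R(x,y)=1-\frac{\ell_x(y)}{\phi(y)}\,\frac{\ell_y(x)}{\phi(x)}\le\max\Big\{1,\ 1-\frac{\ell_y(x)}{\phi(x)}\Big\}\le(d+1)D(y).
$$

*Step 3: the moment bound.* Work on a ray $y=x_0+rv$. There $D=3-\phi+r\phi'$ and $D'=r\phi''$. Let $w=r^{d-1}\phi^{-N}e^{-h}$ be the density of $\pi$ in polar coordinates, and put $\Psi=r\phi\,wD^{-1/2}$. This function is locally Lipschitz, and

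$$
\Psi'=wD^{-1/2}\Big[d\phi-(N-1)r\phi'-r\phi h'-\frac{r^2\phi\phi''}{2D}\Big].
$$

Since $d\le N-1$, the first two terms in the bracket sum to at most $(N-1)(3-D)$. Put $s=r\phi h'$. By (3), the last two terms sum to at most $-s-s^2/(8D)\le2D$. Using $D\ge1$, we get

$$
\Psi'\le w\big[3(N-1)-(N-3)\sqrt D\big].
$$

Integrate over $[0,T]$, using $\Psi(0)=0\le\Psi(T)$. Let $T\to\infty$ and integrate over $v$. This yields $\int\sqrt D\,d\pi\le3(N-1)/(N-3)\le9$. $\square$

### Proof of Theorem 5

The function $G$ in (4) is convex and satisfies $G^N\ge e^U$. Only points with $\Lambda(x,y)>0$ matter in the supremum. For these points, Lemma 4 gives $1+\gamma^{-2}R(x,y)\le2N^3D(y)$. By Lemma 3,

$$
e^U\le G^N\le e^U(2eN^3D)^\gamma .
$$

Thus $G$ is finite. Jensen's inequality for $t\mapsto t^{-2\gamma}$ and Lemma 4 give

$$
\int G^{-N}\ge(2eN^3)^{-\gamma}\int D^{-\gamma}d\pi\ge(162\,eN^3)^{-\gamma}\ge(8N)^{-3/(N-1)} .
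$$

Take $\mu=G^{-N}/\int G^{-N}$. The last inequality in the theorem is $e^{-t}\ge1-t$. $\square$

### Proof of Theorem 6

Fix $\delta\in(0,1/2)$ and put $s_0=1-\delta$. Let $f(s)=-N^{-2}\log(1-s)$ for $0\le s\le s_0$, and continue $f$ by its tangent line for $s>s_0$. With $s=\|x\|^2$, define

$$
U_0=nf(s),\qquad U=nf(s)-2(N-1)f(\min\{s,s_0\}).
$$

Put $Z_\delta=\int e^{-U}$ and $\pi=e^{-U}/Z_\delta$. Adding $\log Z_\delta$ to both potentials leaves $b$ and $\sigma$ unchanged.

*(i)* Outside the unit ball, $\sigma$ is constant and $b$ is linear. So both are globally Lipschitz and $\inf\sigma>0$. Writing dots for $s$-derivatives, we have

$$
\nabla^2\phi/\phi=2\dot f\,I_d+4(\ddot f+\dot f^2)\,xx^\top .
$$

For $s<s_0$, we have $h=-2Nf$ and $\ddot f=N^2\dot f^2$. For $s>s_0$, we have $h=-2f+\text{const}$. In both regions,

$$
\nabla^2\phi/\phi-\tfrac14\nabla h\nabla h^\top\succeq2\dot f\,I_d\succeq2N^{-2}I_d .
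$$

Proposition 2 applies with $\lambda=2nN^{-2}\inf\sigma^2>0$.

*(ii)* Let $B$ be the unit ball. The function $e^{-U}$ equals $(1-s)^{-1/N}$ for $s\le s_0$, and $\delta^{-1/N}\exp(-n(s-s_0)/(N^2\delta))$ for $s>s_0$. The second region contributes $O(\delta^{1-1/N})$ to $Z_\delta$. Therefore, as $\delta\to0$, we have $\pi(B^c)\to0$ and

$$
Z_\delta\to\int_B(1-\|x\|^2)^{-1/N}dx\ \ge\ |B|\Big(\frac{d+2}2\Big)^{1/N}.
$$

The last step is Jensen's inequality, since $1-\|x\|^2$ has mean $2/(d+2)$ on $B$.

Let $g\le\pi$ be quasi-concave, and put $\theta=(4/3)^{1/N}/Z_\delta$. The convex set $\{g>\theta\}$ is disjoint from $\{\|x\|\le1/2\}$. It therefore lies in a half-space $\{\langle x,v\rangle\ge1/2\}$. By radial symmetry and the cap bound, the part of this half-space inside $B$ has $\pi$-measure at most $e^{-d/8}$. Hence

$$
\int g\le\theta|B|+e^{-d/8}+\pi(B^c).
$$

Since $\limsup_{\delta\to0}\theta|B|\le(8/(3(d+2)))^{1/N}<(3/d)^{1/N}$, every sufficiently small $\delta$ works. $\square$

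### Proof of Corollary 7

Let $\tilde\mu=G^{-N}dx$ be the measure from the proof of Theorem 5. It satisfies $\pi(A)-\varepsilon_N\le\tilde\mu(A)\le\pi(A)$ for all measurable $A$. Apply Borell's inequality to $\tilde\mu$. $\square$

### Proof of Theorem 9

Add a constant to $U_0$ so that $b$ and $\sigma^2$ are multiplied by $d/\alpha$. Then $\sigma$ is 1-Lipschitz and (5) holds with $m=n$. Define $\Lambda$ and $G$ by (4), with the present value of $n$.

Fix $x\ne y$ with $\Lambda(x,y)>0$. Write $x_t=x+t\sigma(x)v$, where $\|v\|=1$, $T>0$ and $x_T=y$. Set

$$
s(t)=\sigma(x_t)/\sigma(x),\qquad q=\sigma(x)\langle\nabla U_0(x),v\rangle/n .
$$

Then $s$ is 1-Lipschitz, $s(0)=1$ and $\Lambda(x,y)=1+qT$. By (5),

$$
\frac d{dt}U_0(x_t)=-\frac{\langle b(x_t),v\rangle}{\sigma(x)s(t)^2}\ge\frac{n(q+t)}{s(t)^2}.
$$

Put $\beta=\log(\Lambda(x,y)/s(T))$. Since $U=U_0+2\log\sigma$, Lemma 14 gives

$$
U(y)-U(x)\ge(n+2)\log\Lambda(x,y)+4n(e^{\beta/4}-1)-(n+2)\beta .
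$$

If $\beta\le0$, the last two terms sum to at least $-2\beta\ge0$. If $\beta>0$, they sum to at least $n\beta^2/8-2\beta\ge-8/n$. Taking the supremum over $x$ gives $e^U\le G^{n+2}\le e^{U+8/n}$.

The function $G^{(n+2)/(d+2)}$ is convex, so $G^{-(n+2)}$ is a multiple of an element of $\mathcal B_2$. The multiple lies in $[e^{-8/n},1]$. Inequality (7) follows from $G(z)\le\max\{G(x),G(y)\}$. $\square$

### Proof of Proposition 11

Suppose that (5) holds. The locally Lipschitz field $e^{-U}b=\nabla e^{-U_0}$ has a symmetric derivative almost everywhere. Hence

$$
|b_2\,\partial_1U-b_1\,\partial_2U|=|\partial_1b_2-\partial_2b_1|\le2L\qquad\text{a.e.}
$$

The left side is continuous on $\{x_1x_2\ne0\}$, so the bound holds throughout that set.

Approach $te_1$, with $t>0$, from the two sides of $\{x_2=0\}$. The functions $b$ and $\partial_1U$ are continuous there, while $\partial_2U$ jumps by $J=g'(0+)-g'(0-)\ne0$. Thus $|b_1(te_1)|\le4L/|J|$ for all $t>0$. But (5) gives $b_1(te_1)\le b_1(0)-mt$, a contradiction. $\square$

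### Proof of Theorem 12

Set

$$
M=d+\nu,\qquad \epsilon=\frac{c^2}{16M^2},\qquad \tau=\min\Big\{\frac1{32M^2},\ \frac{(\nu-p)\epsilon}{12M}\Big\}.
$$

Let $\tilde H=H+E$ be given by Lemma 15, and define

$$
\rho=\big(\tilde H^2+\epsilon\|x\|^2\big)^{1/2},\qquad U_0=(M-2)\log\rho .
$$

We have $|E|\le\tau H$ and $\sqrt\epsilon\,\|x\|/\tilde H\le1/(2M)$. It follows that $\sigma^2/\rho^2=(H/\rho)^M$ and $\sigma^2/H^2=(H/\rho)^{M-2}$ both lie in $[1/2,2]$.

Write $(\tilde H,\sqrt\epsilon\,x)=\rho\,\omega$, where $\omega$ is a unit vector with first coordinate $\omega_0=\tilde H/\rho$. Put $w=\rho\|\omega'\|$. Differentiation gives

$$
(\rho')^2+w^2=(\tilde H')^2+\epsilon\ge\epsilon,\qquad \rho\rho''=w^2+\tilde H\tilde H'' . \tag{10}
$$

Let $k=M\rho\,(\log(H/\rho))'$. Since $|\omega_0'|\le\sqrt{1-\omega_0^2}\,\|\omega'\|$, we have $\rho|(\log\omega_0)'|\le w/(2M)$. By Lemma 15,

$$
|(\log(H/\tilde H))'|=\frac{|EH'/H-E'|}{\tilde H}\le\frac{|E'|+\tau}{\tilde H}.
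$$

Thus $|k|\le w/2+2M(|E'|+\tau)$, which gives $k^2\le w^2/2+16M^2(E')^2+\tau$. Lemma 15 also gives

$$
\tilde H\tilde H''\ge\frac{(E')^2}{2\tau}-2\tau\ge16M^2(E')^2-2\tau .
$$

Together with (10), these bounds yield

$$
\rho\rho''\ge w^2/2+k^2-3\tau . \tag{11}
$$

The algebraic identity (9) holds with $M-2$, $\rho$ and $M\log(H/\rho)$ in place of $n$, $\phi$ and $h$. Also $\sigma'=(\sigma/\rho)(\rho'+k/2)$. Hence, almost everywhere,

$$
-\langle v,b'\rangle-(d+p-2)(\sigma')^2=\frac{\sigma^2}{\rho^2}\Big[(M-2)\Big(\rho\rho''-\frac{k^2}4\Big)+(\nu-p)\Big(\rho'+\frac k2\Big)^2\Big].
$$

Now use (10), (11), $M-2\ge\nu-p$ and $(\rho'+k/2)^2\ge(\rho')^2/2-k^2/4$. The bracket is at least

$$
\frac{\nu-p}2\big(w^2+(\rho')^2\big)-3M\tau\ge\frac{(\nu-p)\epsilon}4 .
$$

By (9) and Proposition 2, the anchor is $(p,\lambda)$-contractive with $\lambda=(\nu-p)\epsilon/8$.

Suppose finally that $H$ is Lipschitz. By Lemma 15, $\rho$ and $\rho\nabla\rho=\tilde H\nabla\tilde H+\epsilon x$ are Lipschitz and of size $O(H)$. Moreover, $\|\nabla(H/\rho)\|=O(1/H)$. Hence $\sigma=(H/\rho)^{M/2}\rho$ and $b=-(M-2)(H/\rho)^M\rho\nabla\rho$ are Lipschitz. $\square$

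### Proof of Corollary 13

The target is invariant and has finite variance. We may assume that $x_0$ has finite variance. Couple $X_0\sim\pi$ optimally with $x_0$, and drive (1) and (2) by the same Brownian motion. Write $e_k=X_{k\eta}-x_k$ and $e_{k+1}=e_k+S+A+B$, where

$$
\begin{aligned}
S&=\eta\big(b(X_{k\eta})-b(x_k)\big)+\sqrt{2\eta}\big(\sigma(X_{k\eta})-\sigma(x_k)\big)\xi_{k+1},\\
A&=\int_{k\eta}^{(k+1)\eta}\big(b(X_t)-b(X_{k\eta})\big)dt,\\
B&=\sqrt2\int_{k\eta}^{(k+1)\eta}\big(\sigma(X_t)-\sigma(X_{k\eta})\big)dW_t .
\end{aligned}
$$

Let $\|\cdot\|_2$ denote the $L^2$ norm, and take $\eta\le1$. Stationarity and the Lipschitz bounds give

$$
\|A\|_2\le C\eta^{3/2},\qquad\|B\|_2\le C\eta,\qquad\|S\|_2\le C\sqrt\eta\,\|e_k\|_2 .
$$

Also $\mathbb E\langle e_k,B\rangle=0$. Proposition 2(b) gives $\|e_k+S\|_2^2\le(1-2\lambda\eta+C\eta^2)\|e_k\|_2^2$. For small $\eta$, it follows that

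$$
\|e_{k+1}\|_2^2\le(1-2\lambda\eta+C\eta^2)\|e_k\|_2^2+C\eta^{3/2}\|e_k\|_2+C\eta^2\le(1-\lambda\eta)\|e_k\|_2^2+C'\eta^2 .
$$

Iterating proves the claim. $\square$

## Appendix C. Supporting Lemmas

**Lemma 14.** *Let $s:[0,T]\to(0,\infty)$ be 1-Lipschitz with $s(0)=1$. Suppose that $\ell(t)=1+qt$ is positive on $[0,T]$. Then*

$$
\int_0^T\frac{q+t}{s(t)^2}\,dt\ \ge\ \log s(T)+4\Big[\Big(\frac{\ell(T)}{s(T)}\Big)^{1/4}-1\Big].
$$

### Proof of Lemma 14

Let $t_0=\min\{T,\max\{-q,0\}\}$. If $q<0$, then $t_0^2\le|q|T<1$. So $t_0<1$ in all cases. Replace $s$ by

$$
\max\{1-t,\ s(t_0)-(t_0-t)\}\ \text{ on }[0,t_0],\qquad \min\{s(t_0)+t-t_0,\ s(T)+T-t\}\ \text{ on }[t_0,T].
$$

The new function is positive and has the same values at $0$, $t_0$ and $T$. It is no larger where $q+t<0$ and no smaller where $q+t>0$, so the integral does not increase. We may therefore assume that $s$ has four affine pieces of slope $\pm1$, some possibly of length zero.

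Put $r=(q+t)/s^2$. On each piece, $r'+r^2=(r-s'/s)^2$. Thus $F=\exp\int_0^tr$ is convex, with tangent $\ell$ at $0$. From $(F'\ell-F\ell')'=F''\ell\ge0$ we get $r\ge q/\ell$.

On a piece $[a,z]$, the function $q+t-ss'$ is constant, and $\int_a^zs^{-2}=(z-a)/(s(a)s(z))$. Therefore

$$
\int_a^z\Big(r-\frac{s'}s\Big)dt=\frac{s(a)}{s(z)}\big(1+r(a)(z-a)\big)-1\ \ge\ \frac{s(a)\ell(z)}{s(z)\ell(a)}-1 .
$$

The four ratios on the right have product $\ell(T)/s(T)$. Sum over the pieces and apply the arithmetic–geometric mean inequality. $\square$

The final lemma smooths a convex function so that its curvature dominates the squared gradient error, including near kinks. The log-Laplace transform in the proof is a familiar device in convex geometry (Klartag, 2006; Bubeck and Eldan, 2015).

**Lemma 15.** *Let $H:\mathbb R^d\to\mathbb R$ be convex with $H\ge c(1+\|x\|)$, $c>0$, and let $\tau\in(0,1)$. There is $\tilde H\in C^\infty$ such that $E=\tilde H-H$ satisfies*

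$$
|E|\,(1+\|\nabla H\|)\le\tau H,\qquad H\tilde H''\ge\tau^{-1}(E')^2-\tau
$$

*in every direction, at every point where $H$ is differentiable. If $H$ is Lipschitz, then $\nabla\tilde H$ and $H\nabla^2\tilde H$ can be taken bounded.*

### Proof of Lemma 15

*Step 1: local smoothing.* Let $H^*$ be the convex conjugate of $H$. It grows superlinearly, and $H^*\le0$ on the ball $B_c$ of radius $c$. For $\theta>0$, define

$$
\ell_a(x)=\langle a,x\rangle-H^*(a),\qquad H_\theta(x)=\theta\log\int e^{\ell_a(x)/\theta}\,da .
$$

This function is smooth and convex. As $\theta\to0$, it converges to $\sup_a\ell_a=H$ pointwise by Laplace's principle, and locally uniformly by convexity.

The log-concave law proportional to $e^{\ell_a(x)/\theta}da$ has mean $\nabla H_\theta(x)$, covariance $\theta\nabla^2H_\theta(x)$ and mode $\nabla H(x)$. By (8),

$$
(H_\theta'-H')^2\le d(d+2)\,\theta\,H_\theta'' . \tag{12}
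$$

*Step 2: gluing.* Choose a smooth partition of unity $\chi_j=\zeta_j^2$, $j\ge0$, of bounded overlap. Take $\zeta_j$ supported where $1+\|x\|$ is comparable to $2^j$, with $\|\nabla^i\zeta_j\|\le C2^{-ij}$ for $i=1,2$. Put

$$
\tilde H=\sum_j\chi_jH_{\theta_j},\qquad E_j=H_{\theta_j}-H,\qquad \kappa_j=d(d+2)\theta_j .
$$

Since $\sum_j\chi_j'=\sum_j\chi_j''=0$, inequality (12) and Young's inequality give

$$
\tilde H''=\sum_j\big(\chi_jH_{\theta_j}''+4\zeta_j\zeta_j'E_j'+\chi_j''E_j\big)\ge\sum_j\frac{\chi_j(E_j')^2}{2\kappa_j}-r_1,
$$

where $r_1=\sum_j\big(8\kappa_j(\zeta_j')^2+|\chi_j''E_j|\big)$. Also $(E')^2\le2\sum_j\chi_j(E_j')^2+2r_2^2$, where $r_2=\sum_j|\chi_j'E_j|$. If $4\kappa_j\le\tau H$ on the support of $\zeta_j$, it follows that

$$
H\tilde H''\ge\tau^{-1}(E')^2-2\tau^{-1}r_2^2-Hr_1 .
$$

The supports are compact and have bounded overlap. We can therefore choose each $\theta_j$ so small that $4\kappa_j\le\tau H$ on the support of $\zeta_j$, that $2\tau^{-1}r_2^2+Hr_1\le\tau$, and that $|E|(1+\|\nabla H\|)\le\tau H$.

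*Step 3: the Lipschitz case.* The domain $A$ of $H^*$ is now bounded. Fix $x$ and $a_*\in\partial H(x)$. We have $\ell_a(x)\ge-H(x)$ for $a\in B_c$. By concavity, $\ell_a(x)\ge(1-2\delta)H(x)$ for $a\in(1-\delta)a_*+\delta B_c$ and $\delta\in(0,1/2)$. Hence

$$
-2\delta H+\theta\log(\delta^d|B_c|)\le H_\theta-H\le\theta\log|A| .
$$

Take $\theta_j=\delta2^j$. On the support of $\zeta_j$, the function $H$ is comparable to $2^j$. So $\kappa_j/H$, $|E|/H$, $Hr_1$ and $r_2$ are all $O(\delta\log(1/\delta))$ there, uniformly in $j$. One sufficiently small $\delta$ meets all the requirements of Step 2.

Since $A$ is bounded, $\|\nabla H_{\theta_j}\|\le C$ and $\|\nabla^2H_{\theta_j}\|\le C/\theta_j$. The formulas for $\tilde H'$ and $\tilde H''$ then show that $\nabla\tilde H$ and $H\nabla^2\tilde H$ are bounded. $\square$

## References

- A. Alfonsi, J. Corbetta and B. Jourdain. Evolution of the Wasserstein distance between the marginals of two Markov processes. *Bernoulli* 24, 2018.
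- P. Ali, X. Wang, Y. Wang and L. Zhu. Accelerating non-smooth and heavy-tailed sampling. arXiv:2610.11139, 2026.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- S. G. Bobkov and M. Ledoux. Weighted Poincaré-type inequalities for Cauchy and other convex measures. *Ann. Probab.* 37, 2009.
- C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.* 6, 1975.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- P. Cattiaux and A. Guillin. Semi log-concave Markov diffusions. *Séminaire de Probabilités XLVI*, 2014.
- A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.
- S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- Q. Feng, H. M. Nguyen and L. Zhu. Underdamped anchored Langevin dynamics. arXiv:2610.36470, 2026.
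- J. Gorham, A. B. Duncan, S. J. Vollmer and L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.* 29, 2019.
- M. Gürbüzbalaban, H. M. Nguyen, X. Zhang and L. Zhu. Anchored Langevin algorithms. arXiv:2509.19455, 2025.
- B.-X. Han and K.-T. Sturm. Curvature-dimension conditions for diffusions under time change. arXiv:1907.05761, 2019.
- Y. He, T. Farghly, K. Balasubramanian and M. A. Erdogdu. Mean-square analysis of discretized Itô diffusions for heavy-tailed sampling. *J. Mach. Learn. Res.* 25, 2024. Numbering as in arXiv:2303.00570.
- N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. *Ann. Math. Statist.* 22, 1951.
- B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* 16, 2006.
- R. Li, H. Zha and M. Tao. Sqrt(d) dimension dependence of Langevin Monte Carlo. *ICLR*, 2022.
- X. Li, D. Wu, L. Mackey and M. A. Erdogdu. Stochastic Runge–Kutta accelerates Langevin Monte Carlo and beyond. *NeurIPS*, 2019.
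- P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.
- R. A. Olshen and L. J. Savage. A generalized unimodality. *J. Appl. Probab.* 7, 1970.
- M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.* 58, 2005.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
- C. Tu, X. Wang, Y. Wang, X. Zhang and L. Zhu. Reflected anchored Langevin algorithms. arXiv:2610.09522, 2026.
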